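# The Price of Element-wise Clipping: Runtime Bounds for Deterministic Full-Hessian Sophia

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee for the Sophia optimizer concerns a deterministic Newton step that is clipped element-wise in the eigenbasis of the Hessian. On strictly convex losses with a multiplicatively stable Hessian, it takes $O(dK+\ln(1/\epsilon))$ steps, where $d$ is the dimension and $K$ is the normalized initial gap. We determine how far this bound can be improved, allowing any fixed clipping threshold and any learning rate schedule chosen in advance. For large $d$ and $C\ln d\le K\le \mathrm{poly}(d)$, the optimal worst-case number of steps for the last iterate is
$$\Theta\Big(\frac{\sqrt d\,K}{\ln d}+\ln\frac1\epsilon\Big).$$
Thus the factor $d$ can be reduced, but no schedule removes the polynomial dependence on the dimension or accelerates the dependence on $K$ in this range. If the same Newton step is clipped in the parameter coordinates, where the practical optimizer clips, the optimal burn-in time becomes $e^{\Theta(K)}$ in every dimension $d\ge2$. On a Poisson regression with two parameters and a suitable start, that update increases the loss at every step for all positive learning rates, even with momentum and stale Hessians.

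## 1 Introduction

Second-order optimizers promise runtimes that do not depend on the condition number. They also need a safeguard, because a Newton step can be enormous where the curvature is small. Sophia (Liu et al., 2023), an optimizer for language model pre-training, uses a very cheap safeguard: it clips each entry of the pre-conditioned update.

Liu et al. support this design by analyzing a deterministic version that uses the full Hessian and clips in its eigenbasis. They assume that the loss is strictly convex and that its Hessian changes by at most a factor of two over distance $R$. Let $\mu$ be the smallest Hessian eigenvalue at the minimizer, measure the loss in units of $\mu R^2$, and let $K$ bound the initial gap. Their Theorem 4.3 gives a burn-in of $O(dK)$ steps, followed by linear convergence.

This bound replaces the condition number by the dimension, which is itself very large in the intended application. The factor $d$ could come from the proof, from the choice of hyperparameters, or from clipping itself. Separating these causes requires a lower bound that holds for every learning rate schedule, since schedules with occasional long steps are known to accelerate gradient descent (Altschuler & Parrilo, 2023).

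This paper proves such a lower bound, together with an upper bound that matches it. The table lists the burn-in times for large $d$ and $C\ln d\le K\le\mathrm{poly}(d)$.

| Clipping basis | Hyperparameters | Burn-in time |
|---|---|---|
| Eigenbasis | Those of Liu et al., their analysis | $O(dK)$ |
| Eigenbasis | Those of Liu et al., this paper | $\Theta(\sqrt d\,K)$ |
| Eigenbasis | Best fixed threshold and schedule | $\Theta(\sqrt d\,K/\ln d)$ |
| Parameter coordinates | Best fixed threshold and schedule | $e^{\Theta(K)}$ |

Trust-region Newton methods have no factor of $d$ on such losses (Karimireddy et al., 2018; Carmon et al., 2020). The remaining dependence on the dimension is therefore a cost of element-wise clipping. The last row shows that the passage to the eigenbasis in the original analysis is essential, even when the exact Hessian is available.

## 2 Method

Section 2.1 defines the two updates, and Section 2.2 explains the lower bounds on toy losses.

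### 2.1 Two Clipped Newton Updates

Write $H(\theta)=\nabla^2L(\theta)$ and let $n(\theta)=H(\theta)^{-1}\nabla L(\theta)$ be the Newton step. For $\rho\in(0,\infty]$, the map $\mathrm{clip}(\cdot,\rho)$ truncates each entry of a vector to $[-\rho,\rho]$.

**Clipping in the eigenbasis.** Let $H(\theta_t)=V_t^\top\Sigma_tV_t$ with $V_t$ orthogonal and $\Sigma_t$ diagonal. The update analyzed by Liu et al. is
$$\theta_{t+1}=\theta_t-\eta_tV_t^\top\mathrm{clip}\big(V_t\,n(\theta_t),\rho\big).\tag{E}$$

**Clipping in the parameter coordinates.** Omitting the change of basis gives
$$\theta_{t+1}=\theta_t-\eta_t\,\mathrm{clip}\big(n(\theta_t),\rho\big).\tag{P}$$

As in the practical algorithm, the threshold is fixed and the learning rates $\eta_t>0$ follow a schedule. We do not assume that the schedule is bounded or monotone.

### 2.2 Motivations

**The threshold does not determine the step length.** Put $r=\eta_t\rho$. If $k$ entries are clipped and the others vanish, the step has length $r\sqrt k$. Where the Hessian is nearly a multiple of the identity, a small perturbation can select any eigenbasis. The loss then controls $k$, and to a large extent the direction of the step.

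**Long steps can be wasted.** Consider a smoothed version of $|x|+|z|$, embedded in $\mathbb R^d$, with a valley of width $w$ along the $x$-axis. If $r\sqrt d\gg w$, the loss can direct the step across the valley, so that $x$ barely changes. Otherwise it can direct the step along the valley and give it length $O(r)=O(w/\sqrt d)$. Either way, $x$ decreases by $O(w/\sqrt d)$. Curvature may decay exponentially with distance, so a logarithmic width $w$ suffices.

**Large thresholds do not help.** The preceding argument needs clipping to be active. For large $\rho$, we use a one-dimensional loss whose Newton step is bounded in one place and huge in another. Small learning rates barely shrink the interval of possible iterates, and all other learning rates stretch it again.

## 3 Theoretical Analysis

We use Assumptions 4.1 and 4.2 of Liu et al. (2023).

**Assumption 3.1.** The loss $L:\mathbb R^d\to\mathbb R$ is $C^2$ and strictly convex, and has a minimizer $\theta^*$. Set $\mu=\lambda_{\min}(H(\theta^*))$.

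**Assumption 3.2.** The Hessian is invertible everywhere, and for some $R>0$ we have $\|H(\theta')^{-1}H(\theta)\|\le2$ whenever $\|\theta-\theta'\|\le R$.

Norms are Euclidean or spectral. Replacing $L$ by $L(R\,\cdot)/(\mu R^2)$ and $\rho$ by $\rho/R$ only rescales the iterates. We therefore normalize to $\mu=R=1$. Write $\Delta(\theta)=L(\theta)-\min L$. An *instance of size $K$* is a normalized loss together with a start $\theta_0$ such that $\Delta(\theta_0)\le K$.

Let $T_{\rm E}(d,K,\epsilon)$ be the least $T$ for which some $\rho,\eta_0,\dots,\eta_{T-1}$ make (E) satisfy $\Delta(\theta_T)\le\epsilon$ on every instance of size $K$ in $\mathbb R^d$. The hyperparameters may depend on $d$, $K$ and $\epsilon$. Define $T_{\rm P}$ in the same way for (P).

Our upper bounds hold for every choice of eigendecomposition. In our lower bounds for (E), every Hessian that the method uses has distinct eigenvalues, so no choice arises. Unless indicated otherwise, $c$, $C$, $K_0$ and the constants in $\lesssim$ are positive and absolute.

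**Theorem 3.3 (upper bounds).** Let $K\ge1$ and $0<\epsilon\le1$.

1. With the hyperparameters of Liu et al., $\eta_t=1/2$ and $\rho=1/(2\sqrt d)$, update (E) reaches gap $\epsilon$ in $O(\sqrt d\,K+\ln(1/\epsilon))$ steps on every instance of size $K$.
2. If $d\ge16$, then $T_{\rm E}\lesssim \sqrt d\,K/\ln d+\ln(1/\epsilon)$.
3. In every dimension, $T_{\rm E},T_{\rm P}\lesssim e^{CK}+\ln(1/\epsilon)$.

The main result is the following lower bound.

**Theorem 3.4 (clipping in the eigenbasis).** If $d\ge1600$, $K\ge K_0$ and $0<\epsilon\le1$, then
$$T_{\rm E}(d,K,\epsilon)\gtrsim\min\Big\{\frac{\sqrt d\,K}{\ln(dK)},\ e^{cK}\Big\}+\ln\frac1\epsilon .$$
If in addition $C\ln d\le K\le d^{\,p}$, then, up to factors depending only on $p$,
$$T_{\rm E}(d,K,\epsilon)\asymp\frac{\sqrt d\,K}{\ln d}+\ln\frac1\epsilon .$$

In particular, any dimension-free guarantee for (E) with such hyperparameters must be exponential in $K$. For thresholds bounded by a polynomial in $dK$, the burn-in lower bound holds more generally. It then covers the best iterate, varying thresholds, and learning rates computed from losses, gradients and Hessian eigenvalues (Proposition B.7).

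For update (P), consider
$$L(\theta)=\varphi(3\theta_{[1]}-2\theta_{[2]})+\varphi(2\theta_{[1]}-\theta_{[2]}),\qquad\varphi(u)=e^{-u}+u-1.\tag{1}$$
Up to a constant, this is the negative log-likelihood of a Poisson regression with two samples.

**Theorem 3.5 (ascent at every step).** The loss (1) satisfies Assumptions 3.1 and 3.2 with $R=1/100$ and $\mu\in[1/18,1]$. Fix $\rho<\infty$ and $\beta\in[0,1)$, and consider
$$m_t=\beta m_{t-1}+(1-\beta)\nabla L(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta_t\,\mathrm{clip}(\widehat H_t^{-1}m_t,\rho).$$
Here $m_{-1}=0$, and $\widehat H_t$ is any combination of $H(\theta_0),\dots,H(\theta_t)$ with nonnegative weights whose sum lies in $(0,1]$. There is a start $\theta_0$ with
$$\tfrac12\le\Delta(\theta_0)\le 2\ln\Big(2+\frac{\rho}{1-\beta}\Big)+\ln3$$
such that, for all positive learning rates and all $t$,
$$\theta_{t+1}=\theta_t+\eta_t\rho\,(1,1)^\top\qquad\text{and}\qquad L(\theta_{t+1})>L(\theta_t).$$

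To avoid this example on all instances of size $K$, the threshold must be exponentially large in $K$. Such thresholds are slow for a different reason.

**Theorem 3.6 (clipping in the parameter coordinates).** If $d\ge2$, $K\ge K_0$ and $0<\epsilon\le1$, then
$$e^{cK}+\ln(1/\epsilon)\ \lesssim\ T_{\rm P}(d,K,\epsilon)\ \lesssim\ e^{CK}+\ln(1/\epsilon).$$

All proofs are in Appendix B.

## 4 Related work

**Analyses of Clipped Updates.** The closest result is Theorem 4.3 of Liu et al. (2023). We know of no earlier improvement of it, and of no earlier lower bound for (E). Our Lemma B.3 extends their descent lemma to steps longer than $R$. Their lower bound for SignGD, like that of Zhang et al. (2020) for gradient descent, shows that a constant learning rate is either too large on one problem or too small on another. That dichotomy does not cover schedules. Fang et al. (2026) show that clipping can fail under stochastic pre-conditioning, whereas our examples have no noise.

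**Newton Methods under Hessian Stability.** Conditions related to Assumption 3.2 appear in Bach (2010), Cohen et al. (2017), Karimireddy et al. (2018) and Doikov (2023). At distance scale $D$, trust-region methods take about $D/R$ iterations. Carmon et al. (2020) improve this to $(D/R)^{2/3}$ up to logarithmic factors, and prove a matching lower bound for a ball optimization oracle. These rates are dimension-free, so they do not capture the cost studied here. Lemma B.2 borrows the standard trust-region comparison with a point on the segment to the minimizer.

**Learning Rate Schedules.** Altschuler & Parrilo (2023) and Grimmer (2024) show that non-monotone schedules improve the worst-case guarantees of gradient descent. For (E), in the range where our bounds match, a schedule with two values is already optimal up to a constant.

**Counterexamples for Newton's Method.** It is classical that fixed damping does not make Newton's method globally convergent; Zozoulenko et al. (2026) give a recent statement. It is also classical that projecting a Newton step onto a box can destroy descent (Bertsekas, 1982). Theorem 3.5 makes the latter effect persist along a whole trajectory under Assumption 3.2. Fitting a function to a prescribed trajectory follows Nemirovski & Yudin (1983) and Cartis et al. (2010). The ingredient specific to our construction is the use of the eigenbasis to steer the clipped step.

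## 5 Conclusion

For large $d$ and $C\ln d\le K\le\mathrm{poly}(d)$, we determined the runtime of Sophia's deterministic full-Hessian update under the best fixed threshold and learning rate schedule. The burn-in is $\Theta(\sqrt d\,K/\ln d)$ when clipping is done in the eigenbasis, and $e^{\Theta(K)}$ when it is done in the parameter coordinates.

## A Limitations

**Scope.** These are worst-case results for deterministic full-Hessian updates. They make no claim about the performance of the stochastic diagonal optimizer on language models. The hard loss for (E) has nearly equal eigenvalues and rapidly varying eigenvectors. Assumption 3.2 permits this, but stronger assumptions could exclude it.

**Very large initial gaps.** When $K$ is superpolynomial in $d$, our burn-in bounds for (E) differ by a factor of order $\ln K/\ln d$.

**Other tuning rules.** Theorem 3.4 does not cover momentum, line search, or rules that inspect the current eigenvectors. Varying thresholds are covered only when they all satisfy the upper bound in Proposition B.7, or all satisfy the lower bound in Proposition B.8.

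## B Theoretical Analyses: Details of Section 3

Theorem 3.3 follows from Lemmas B.1–B.3. Theorem 3.4 combines Propositions B.7–B.9. Theorem 3.6 combines Theorem 3.5 with Propositions B.8 and B.9.

### B.1 Upper bounds

In this subsection $\mu=R=1$. Divide a segment into pieces of length at most one and multiply the corresponding Hessian ratios. For every integer $j\ge1$, this gives
$$\|\theta-\theta'\|\le j\quad\Longrightarrow\quad\|H(\theta)^{-1}H(\theta')\|\le2^j\ \text{ and }\ 2^{-j}H(\theta)\preceq H(\theta')\preceq2^jH(\theta).\tag{2}$$
The second conclusion holds because the spectral radius is at most the norm.

**Lemma B.1.** Let $D=\|\theta-\theta^*\|$. Then $\Delta(\theta)\ge\frac14\min\{D^2,D\}$ and $\|n(\theta)\|\le2^{\lceil D\rceil}D$.

*Proof of Lemma B.1.* By (2), $H\succeq I/2$ on the unit ball around $\theta^*$. Hence $\Delta\ge D^2/4$ for $D\le1$, and convexity along rays gives $\Delta\ge D/4$ for $D\ge1$. For the second claim, apply (2) to
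$$n(\theta)=\int_0^1H(\theta)^{-1}H\big(\theta^*+s(\theta-\theta^*)\big)(\theta-\theta^*)\,ds.\qquad\square$$

Let $H(\theta)=V^\top\mathrm{diag}(\sigma_i)V$ and $q=V\nabla L(\theta)$. Following Liu et al., define
$$\Psi(\theta)=\sum_{i=1}^d\min\{\rho|q_i|,\ q_i^2/\sigma_i\},$$
where the first entry of the minimum is omitted if $\rho=\infty$.

**Lemma B.2.** With $\rho'=\min\{\rho,1\}$ and $\Delta=\Delta(\theta)$,
$$\Psi(\theta)\ge\min\{\Delta,\ \rho'\sqrt\Delta/2,\ \rho'/4\}.$$

*Proof of Lemma B.2.* Assume $\theta\ne\theta^*$. For $\|\delta\|\le\rho'$, Taylor's formula and (2) give
$$L(\theta)-L(\theta+V^\top\delta)\le\sum_i\big(|q_i||\delta_i|-\sigma_i\delta_i^2/4\big)\le\Psi(\theta).$$
Indeed, the $i$th summand is at most both $\rho|q_i|$ and $q_i^2/\sigma_i$.

Choose $V^\top\delta=\tau(\theta^*-\theta)$ with $\tau=\min\{1,\rho'/D\}$. By convexity, the left side is at least $\tau\Delta$. Finally, Lemma B.1 gives $\Delta/D\ge\min\{\sqrt\Delta/2,1/4\}$. $\square$

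**Lemma B.3 (descent with long steps).** Suppose a step of (E) from $\theta$ to $\theta_+$ has length at most an integer $j\ge1$, and its learning rate satisfies $\eta2^j\le1$. Then $L(\theta_+)\le L(\theta)-\eta\Psi(\theta)/2$.

*Proof of Lemma B.3.* Let $u_i=\mathrm{clip}(q_i/\sigma_i,\rho)$. Then $\sum_iq_iu_i=\Psi$ and $\sum_i\sigma_iu_i^2\le\Psi$. By Taylor's formula and (2),
$$L(\theta_+)-L(\theta)\le-\eta\Psi+2^{j-1}\eta^2\Psi\le-\eta\Psi/2.\qquad\square$$

*Proof of Theorem 3.3.* **Part 1.** Every step has length at most $1/4$, so it decreases the gap by at least $\Psi/4$. Lemma B.2 gives three phases.

- While $\Delta>1/4$, the gap decreases by at least $\rho/16$ per step.
- While $\rho^2/4<\Delta\le1/4$, its square root decreases by at least $\rho/16$ per step.
- Afterwards, the gap contracts by a factor $3/4$ per step.

These phases take $O(\sqrt d\,K)$, $O(\sqrt d)$ and $O(1+\ln(1/\epsilon))$ steps.

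**Part 2.** Set $\rho=1$, $j=\lfloor\frac14\log_2d\rfloor$ and $\eta=j/\sqrt d$. Steps have length at most $j$, and $\eta2^j\le4^j/\sqrt d\le1$. So the gap never increases, and it decreases by at least $\eta/8$ while it exceeds $1/4$. After $\lceil8K/\eta\rceil$ steps it is at most $1/4$.

At that time, switch to learning rate $1/2$. When $\Delta\le1/4$, Lemma B.1 gives $D\le1$ and $\|n\|\le2$. Clipping does not increase the norm, so the step has length at most one. Lemmas B.2 and B.3 then give contraction by $3/4$ at every later step.

**Part 3.** Take $\rho=\infty$, so that (E) and (P) coincide. On $\{\Delta\le K\}$, Lemma B.1 gives $\|n\|\le N:=4K\,2^{\lceil4K\rceil}$. With $\eta=1/N$, Lemma B.3 applies with $j=1$, and the gap is at most $1/4$ after $\lceil8KN\rceil$ steps. Finish as in Part 2. $\square$

### B.2 Lower bound for small thresholds

We first show that the eigenbasis can determine both the length and the direction of a clipped step.

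**Lemma B.4 (steering).** Let $100\le k\le d$ be an integer and let $\lambda,\rho>0$. Suppose $g\in\mathbb R^d$ satisfies $\|g\|\ge40\lambda\rho\sqrt d$, and $v$ is a unit vector with $\langle v,g\rangle\ge\|g\|/5$. Then there is an orthogonal matrix $V$ such that
$$V^\top\mathrm{clip}(\Sigma^{-1}Vg,\rho)=\rho\sqrt k\,v$$
for every diagonal $\Sigma$ with diagonal entries in $[\lambda,2\lambda]$.

*Proof of Lemma B.4.* Let $v'$ have its first $k$ entries equal to $1/\sqrt k$ and its other entries zero. For $2\lambda\rho\le s\le\|g\|/\sqrt k$, put
$$g_s=\Big(\sqrt{\|g\|^2-(k-1)s^2},\ \underbrace{s,\dots,s}_{k-1},\ 0,\dots,0\Big).$$
Then $\|g_s\|=\|g\|$, and the first $k$ entries of $g_s$ are at least $2\lambda\rho$.

The cosine $\langle v',g_s\rangle/\|g\|$ equals one at the right endpoint of the range of $s$. At the left endpoint it is at most
$$\frac1{\sqrt k}+\frac{2\lambda\rho\sqrt k}{\|g\|}\le\frac1{10}+\frac1{20}<\frac15.$$
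Hence $\langle v',g_s\rangle=\langle v,g\rangle$ for some $s$. The pairs $(v,g)$ and $(v',g_s)$ then have the same Gram matrix, so some orthogonal $V$ maps the first pair to the second. Finally, $\mathrm{clip}(\Sigma^{-1}g_s,\rho)=\rho\sqrt k\,v'$. $\square$

Next we need a loss that is well curved at its minimizer but almost flat in all $d$ directions a short distance away. Write $\theta=(x,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For $\lambda>0$, define
$$L_0(\theta)=x-1+e^{-x+\chi(y)}+\ln\cosh z+\frac\lambda2\|\theta\|^2,\qquad\chi(y)=\|y\|-\ln(1+\|y\|).$$

**Lemma B.5.** The function $L_0$ is $C^2$, and its Hessian $H_0$ satisfies $H_0\succeq\lambda I$. Its minimizer is $0$, with $L_0(0)=0$ and $H_0(0)=(1+\lambda)I$. For all $\theta,\theta'$,
$$\|H_0(\theta')^{-1}H_0(\theta)\|\le e^{11\|\theta-\theta'\|}.$$

*Proof of Lemma B.5.* Put $s=\|y\|$ and $Y=\nabla^2\chi(y)$. Direct calculation gives
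$$\nabla\chi=\frac y{1+s},\qquad Y^{-1}=(1+s)\Big(I+\frac{yy^\top}s\Big),\qquad0\prec Y\preceq\frac I{1+s},$$
where $yy^\top/s$ is read as $0$ at $y=0$. In particular, $Y$ is locally Lipschitz.

A dot will denote the derivative along a line in $\mathbb R^d$ traversed at unit speed, which exists almost everywhere. The derivative of $yy^\top/s$ has norm at most $3$. Therefore
$$\|Y^{-1}\dot Y\|=\big\|\tfrac{d}{dt}(Y^{-1})\,Y\big\|\le\frac1{1+s}+3\le4.$$

Now consider $u=-x+\chi(y)$ as a function of $(x,y)$. Its gradient is $a=(-1,\nabla\chi)$, with $\|a\|\le\sqrt2$, and its Hessian is $U=\mathrm{diag}(0,Y)$. The Hessian of $e^u$ is $M=e^uB$, where $B=aa^\top+U\succ0$. For every $q\in\mathbb R^{d-2}$,
$$B\binom{-1}{0}=a,\qquad B\binom{\langle\nabla\chi,q\rangle}{q}=\binom0{Yq}.$$
It follows that $\|B^{-1}a\|=1$, $\|B^{-1}U\|\le\sqrt2$ and $\|B^{-1}\dot U\|\le4\sqrt2$.

Let $\xi$ be the velocity in the variables $(x,y)$, so that $\|\xi\|\le1$. Then
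$$M^{-1}\dot M=\langle a,\xi\rangle I+B^{-1}U\xi a^\top+B^{-1}a(U\xi)^\top+B^{-1}\dot U,$$
which has norm at most $\sqrt2+2+1+4\sqrt2<11$. The second derivative of $\ln\cosh z$ is $\mathrm{sech}^2z$, whose logarithmic derivative is at most $2$ in absolute value.

Thus the block-diagonal matrix $G=H_0-\lambda I$ is positive definite and satisfies $\|G^{-1}\dot G\|\le11$. Since $\|(G+\lambda I)^{-1}G\|\le1$, we also have $\|H_0^{-1}\dot H_0\|\le11$.

Along the segment from $\theta'$ to $\theta$, the matrix $Z=H_0(\theta')^{-1}H_0$ starts at $I$ and satisfies $\dot Z=ZH_0^{-1}\dot H_0$. Grönwall's inequality gives the stated bound. The claims at $0$ follow by substitution. $\square$

**Lemma B.6 (prescribing Hessians).** There is an absolute constant $\iota\in(0,1]$ with the following property. Let $p_1,\dots,p_m$ be distinct nonzero points, and let $E_1,\dots,E_m$ be symmetric matrices with $\|E_i\|\le\iota\lambda$. Then some loss $L$ satisfies Assumptions 3.1 and 3.2 with $\mu=1+\lambda$, $R=1/22$ and $\min L=0$, and
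$$L(p_i)=L_0(p_i),\qquad\nabla L(p_i)=\nabla L_0(p_i),\qquad\nabla^2L(p_i)=H_0(p_i)+E_i.$$

*Proof of Lemma B.6.* Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
$$b_i(\theta)=\tfrac12(\theta-p_i)^\top E_i(\theta-p_i)\ \psi\big(\|\theta-p_i\|^2/\delta^2\big).$$
The product rule gives $\|\nabla^2b_i\|\le C_1\|E_i\|$, where $C_1\ge1$ depends only on $\psi$. Set $\iota=1/(20C_1)$. Choose $\delta$ so small that the closed balls of radius $\delta$ around the $p_i$ are disjoint and avoid $0$. Then $L=L_0+\sum_ib_i$ has the required values and derivatives.

Everywhere, $\nabla^2L=H_0+E$ with $\|E\|\le\lambda/20$. So $L$ is strictly convex, and it agrees with $L_0$ near their common minimizer $0$. Write $\nabla^2L=H_0(I+H_0^{-1}E)$ and note that $\|H_0^{-1}E\|\le1/20$. For $\|\theta-\theta'\|\le1/22$, Lemma B.5 gives
$$\|\nabla^2L(\theta')^{-1}\nabla^2L(\theta)\|\le\frac{1.05}{0.95}\,e^{1/2}<2.\qquad\square$$

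**Proposition B.7.** There is an absolute constant $C_2$ such that the following holds. Let $d\ge1600$, $K\ge1$ and $0<\bar\rho<\infty$, and put $\ell=\ln(dK(1+\bar\rho))$. Suppose that
$$K\ge C_2\ell\qquad\text{and}\qquad T\le\frac{\sqrt d\,K}{C_2\ell}.$$
Let (E) use learning rates $\eta_t>0$ and thresholds $\rho_t\in(0,\bar\rho]$ chosen by any deterministic rule. At time $t$, the rule may use the iterates, losses, gradients and Hessian eigenvalues up to time $t$, and all earlier Hessians.

Then there is an instance of size $K$ with $\Delta(\theta_t)>1$ for all $t\le T$. Its Hessians at $\theta_0,\dots,\theta_{T-1}$ have distinct eigenvalues, all at most one.

*Proof of Proposition B.7.* We build the loss in the units of Lemma B.6 and normalize at the end. In these units the thresholds are divided by $22$. We keep the name $\rho_t$ for them, so $\rho_t\le\bar\rho$ still holds. Set
$$\lambda=\frac1{40dK(1+\bar\rho)},\qquad w=\ln\frac1{\iota\lambda},\qquad x_0=\frac K{1500},\qquad\theta_0=(x_0,w,0).$$
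We have $3\le w\lesssim\ell$. If $C_2$ is large enough, then
$$x_0\ge2w\qquad\text{and}\qquad40wT/\sqrt d\le x_0/2.\tag{3}$$

*The flat region.* All iterates will lie in
$$\mathcal F=\{(x,z,0):\ w\le x\le x_0,\ |z|\ge w\}.$$
On $\mathcal F$, the matrix $H_0$ is diagonal with entries $\lambda+e^{-x}$ and $\lambda+\mathrm{sech}^2z$. Both $e^{-x}$ and $\mathrm{sech}^2z$ are at most $e^{-w}=\iota\lambda$, so
$$\lambda I\preceq H_0\preceq(1+\iota)\lambda I.\tag{4}$$
The gradient on $\mathcal F$ is
$$g=(g_x,g_z,0)=(1-e^{-x}+\lambda x,\ \tanh z+\lambda z,\ 0).$$
Since $\lambda x_0\le1$, we have $0.9\le g_x\le2$ and $|g_z|\ge0.9$. If $|z|\le2w$, then also $|g_z|\le2$. Consequently,
$$\|g\|\ge1\ge40\lambda\bar\rho\sqrt d,\qquad|g_z|\ge0.4\|g\|,\qquad g_x\ge0.4\|g\|\ \text{ if }|z|\le2w.\tag{5}$$

*The trajectory.* Fix a diagonal matrix $\Sigma$ with distinct diagonal entries in $[\lambda,(1+\iota)\lambda]$. Suppose $\theta_t=(x,z,0)\in\mathcal F$. Give the rule the value and gradient of $L_0$ at $\theta_t$ and the eigenvalues in $\Sigma$. It returns $\eta_t$ and $\rho_t$, and we put $r=\eta_t\rho_t$.

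We describe the next step for $z>0$. For $z<0$, reflect the second coordinate. Let $v^\circ=(\alpha,\sqrt{1-\alpha^2},0)$ with $\alpha=\min\{1/2,\ w/(rd)\}$. Define
$$\theta_{t+1}=\theta_t-r\sqrt k\,v,$$
where $k$ and $v$ are chosen as follows.

1. If $z\ge w+10r$, take $k=100$ and $v=v^\circ$. The new value of $z$ is at least $w$.
2. If $z<w+10r$ and $r\sqrt d\ge4w$, take $k=d$ and $v=v^\circ$. Since $\sqrt d\ge40$, the new value of $z$ is at most
$$w+10r-\tfrac{\sqrt3}2r\sqrt d\le w-0.6\,r\sqrt d\le-w.$$
3. Otherwise, take $k=100$ and $v=(1,0,0)$. Here $10r<40w/\sqrt d\le w$, so $z<2w$. The value of $z$ does not change.

In cases 1 and 2, $x$ decreases by a positive amount that is at most $r\sqrt d\,\alpha\le w/\sqrt d$. In case 3, it decreases by $10r<40w/\sqrt d$. By (3) and induction, $\theta_0,\dots,\theta_T$ are distinct points of $\mathcal F$.

*Realizing the trajectory.* In each of the three cases, (5) gives $\langle v,g\rangle\ge\|g\|/5$. Lemma B.4 therefore supplies an orthogonal $V_t$ such that (E), with gradient $g$ and Hessian $V_t^\top\Sigma V_t$, takes exactly the chosen step. This is the Hessian shown to the rule at later times.

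By (4), the matrix $E_t=V_t^\top\Sigma V_t-H_0(\theta_t)$ has norm at most $\iota\lambda$. Apply Lemma B.6 at $\theta_0,\dots,\theta_T$, with $E_T=0$. The resulting loss agrees with all the information given to the rule. Distinct eigenvalues determine the eigenbasis up to order and signs, which do not affect (E). So the method follows our trajectory on this loss.

Finally, $L(\theta_0)\le x_0+w+\lambda x_0^2\le3x_0$, while $L(\theta_t)\ge w-1\ge2$ for all $t\le T$. Normalization multiplies gaps by $484/(1+\lambda)$ and divides Hessians by $1+\lambda$. The initial gap becomes at most $1452x_0\le K$, and every gap remains above one. $\square$

### B.3 Lower bounds for large thresholds and for high accuracy

**Padding.** A normalized instance can be extended to a higher dimension by adding $\frac12\sum_{i\ge1}(i+2)\zeta_i^2$ in new coordinates $\zeta_i$, started at zero. This preserves $\mu=R=1$ and the gap. Under (P), the new coordinates stay at zero and the old ones evolve as before. The same holds under (E) if the old Hessians along the trajectory have distinct eigenvalues below $3$, which is the case whenever we pad for (E).

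In dimension one, both updates apply the continuous map
$$F_t(x)=x-\eta_t\,\mathrm{clip}\big(f'(x)/f''(x),\rho_t\big).$$
By padding, the next two propositions hold for both updates in every dimension.

**Proposition B.8.** Let $w\ge2$, $K\ge15w$ and $T\le2^w/(40w)$. For any learning rates $\eta_t>0$ and thresholds $\rho_t\ge2^w$ fixed in advance, some instance of size $K$ has $\Delta(\theta_T)>1$.

*Proof of Proposition B.8.* Let $f(0)=f'(0)=0$ and
$$f''(x)=2^{-\mathrm{dist}(x,\{-2w,\,0,\,2w\})}.$$
Since $\log_2f''$ is $1$-Lipschitz, $f$ satisfies both assumptions with $\mu=R=1$. Moreover, $f$ is even, $|f'|\le3/\ln2<5$, and $f'\ge1$ on $[2,\infty)$. Hence
$$n(w)\ge2^w,\qquad0<n\le10\ \text{ on }[2w,2w+1],\qquad f(2w)>1,\qquad f(2w+1)\le K.$$

If $T=0$, start at $2w$. Otherwise put $a_t=2w+1-t/T$. We claim that
$$F_t([-a_t,a_t])\supseteq[-a_{t+1},a_{t+1}]\qquad(0\le t<T).$$
The map $F_t$ is odd and continuous, so it suffices to find $x\in[-a_t,a_t]$ with $|F_t(x)|\ge a_{t+1}$.

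- If $\eta_t\le1/(10T)$, then $F_t(a_t)\ge a_t-10\eta_t\ge a_{t+1}$.
- If $\eta_t>1/(10T)$, then $F_t(w)\le w-2^w/(10T)\le-3w\le-a_{t+1}$.

This proves the claim. Therefore some start in $[-a_0,a_0]$ is mapped to $a_T=2w$ after $T$ steps. $\square$

**Proposition B.9.** For any $T$ and any learning rates and thresholds fixed in advance, some instance of size $1$ has $\Delta(\theta_T)\ge0.45\cdot64^{-2T}$.

*Proof of Proposition B.9.* Let $f(0)=f'(0)=0$ and $f''(x)=1+0.1\sin(\omega x)$, where $\omega$ is chosen below. Both assumptions hold with $\mu=R=1$. Also,
$$|f'(x)-x|\le0.2/\omega,\qquad0.45x^2\le f(x)\le0.55x^2.$$

For each $t$, one of $h\in\{1,1.1\}$ satisfies $|1-\eta_t/h|\ge1/21$. For this $h$, put $G(x)=x-\eta_t\,\mathrm{clip}(x/h,\rho_t)$. The map $G$ has at most three affine pieces, with absolute slopes between $1/21$ and $1+\eta_t$. So every compact interval $J$ contains two points whose values under $G$ differ by at least $|J|/63$.

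Suppose $|J|\ge2\pi/\omega$. Each of these two points is within $2\pi/\omega$ of a point of $J$ where $f''=h$. At such a point, $|F_t-G|\le0.2\eta_t/\omega$. Thus $F_t(J)$ is an interval of length at least
$$|J|/63-14(1+\eta_t)/\omega.$$

Choose $\omega\ge\pi\,64^T$ so large that this is at least $|J|/64$ for all $t<T$ and all $J$ with $|J|\ge2\cdot64^{-T}$. The image of $[-1,1]$ after $T$ steps then has length at least $2\cdot64^{-T}$. It contains a point of absolute value at least $64^{-T}$. $\square$

*Proof of Theorem 3.4.* Let $d'=\min\{d,\lfloor e^{c_1K}\rfloor\}$ and $\bar\rho=(d'K)^2$. Choose $c_1$ small and then $K_0$ large, so that for all $K\ge K_0$,
$$d'\ge1600,\qquad K\ge C_2\ln\big(d'K(1+\bar\rho)\big),\qquad K\ge15\log_2\bar\rho.$$

Consider a threshold $\rho$ and a schedule of length $T$ that succeed on every instance of size $K$.

- If $\rho\le\bar\rho$, Proposition B.7 in dimension $d'$, followed by padding, gives $T\gtrsim\sqrt{d'}K/\ln(d'K)$.
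- If $\rho>\bar\rho$, Proposition B.8 with $w=\log_2\bar\rho$ gives $T\gtrsim(d'K)^2/\ln(d'K)$, which is stronger.

If $d'=d$, this yields the first entry of the minimum in the theorem. Otherwise $\ln(d'K)\lesssim K$, and it yields $T\gtrsim e^{c_1K/2}$.

In particular $T\ge1$, so Proposition B.9 also gives $T\gtrsim\ln(1/\epsilon)$. Averaging the two bounds proves the first statement. If $K\ge C\ln d$ with $C$ large, then $e^{cK}\gtrsim\sqrt d\,K$. If $K\le d^{\,p}$, then $\ln(dK)\le(p+1)\ln d$. The second statement now follows from Part 2 of Theorem 3.3. $\square$

**The original hyperparameters.** The burn-in in Part 1 of Theorem 3.3 is also tight for large $K$. Take $f''(x)=2^{-|x|}$ with $f(0)=f'(0)=0$, start at $x=K/2$, and pad to dimension $d$. The initial gap is at most $K$, and $f(x)>1$ for $x\ge3$. Each step moves $x$ by at most $1/(4\sqrt d)$. So at least $4\sqrt d\,(K/2-3)$ steps are needed to reach gap one.

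### B.4 Lower bound for clipping in the parameter coordinates

*Proof of Theorem 3.5.* Put
$$A=\begin{pmatrix}3&-2\\2&-1\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}-1&2\\-2&3\end{pmatrix},\qquad u=A\theta.$$
Both matrices have norm at most $\sqrt{18}$ and determinant one. The minimizer of (1) is $0$, and
$$H(\theta)=A^\top\mathrm{diag}(e^{-u_1},e^{-u_2})A.$$
Hence $\mu=\lambda_{\min}(A^\top A)\in[1/18,1]$. For $\|\theta-\theta'\|\le1/100$,
$$\|H(\theta')^{-1}H(\theta)\|=\|A^{-1}\mathrm{diag}(e^{u_i'-u_i})A\|\le1+18\big(e^{\sqrt{18}/100}-1\big)<2.$$

Let $b=\ln(2+\rho/(1-\beta))$ and define $\theta_0$ by $A\theta_0=(b+\ln3,\,b)^\top$. Then
$$\tfrac12\le\varphi(\ln6)\le\Delta(\theta_0)\le2b+\ln3.$$

We show by induction that every iterate satisfies $u_1=u_2+\ln3$ and $u_2\ge b$. Suppose this holds up to time $t$. Since $\varphi'(u)=1-e^{-u}$ is increasing,
$$m_t=A^\top(\gamma_1,\gamma_2)^\top\quad\text{with}\quad\gamma_1\ge\gamma_2\ge(1-\beta)(1-e^{-b}).$$
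All Hessians so far are multiples of one matrix, so
$$\widehat H_t=h\,A^\top\mathrm{diag}(1/3,1)A\quad\text{with}\quad0<h\le e^{-b}.$$
It follows that
$$\widehat H_t^{-1}m_t=\frac1hA^{-1}\binom{3\gamma_1}{\gamma_2}=\frac1h\binom{-3\gamma_1+2\gamma_2}{-6\gamma_1+3\gamma_2}.$$
Both entries are at most $-\gamma_2/h\le-(1-\beta)(e^b-1)\le-\rho$.

The clipped vector is therefore $(-\rho,-\rho)^\top$, and $\theta_{t+1}=\theta_t+\eta_t\rho(1,1)^\top$. Since $A(1,1)^\top=(1,1)^\top$, both $u_1$ and $u_2$ increase by $\eta_t\rho$. This completes the induction. The loss increases because $\varphi$ is strictly increasing on $(0,\infty)$. $\square$

*Proof of Theorem 3.6.* The upper bound is Part 3 of Theorem 3.3.

For the lower bound, apply Theorem 3.5 with $\beta=0$, $\widehat H_t=H(\theta_t)$ and threshold $\rho/100$, then normalize and pad. For every finite $\rho$, this gives an instance of size $O(\ln(2+\rho))$ on which the gap under (P) always exceeds one.

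Hence there is an absolute constant $c_2\in(0,1/15]$ such that, for $K\ge K_0$, every successful threshold satisfies $\rho\ge2^{c_2K}$. Proposition B.8 with $w=c_2K$ then gives
$$T_{\rm P}>\frac{2^{c_2K}}{40c_2K}\gtrsim e^{cK}.$$
Proposition B.9 supplies the term $\ln(1/\epsilon)$, as in the proof of Theorem 3.4. $\square$
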